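# Choosing the Number of Trees in Monotone Bayesian Dose Finding: Exact Rates and a Collapse Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone Bayesian additive regression trees (mBART) estimate the maximum tolerated dose (MTD) without a parametric dose–toxicity curve. A phase I trial may have fewer patients than the model has trees, yet the available consistency theorem keeps the forest fixed. We determine how the posterior depends jointly on the number of trees $m$ and the number of patients $n$. With equally spaced doses, the exact worst-case contraction rate over bounded monotone curves is
$$\{\log(e+n^{4/9}/m)/n\}^{1/3}+m^{3/8}n^{-1/2}.$$
It equals the minimax rate $n^{-1/3}$ precisely when $m\asymp n^{4/9}$. With known variance, the formula holds up to $n^{4/3}$ trees. With the usual variance prior, it holds below the sharp threshold $n\log n/\{2\log(1/p)\}$, where $p$ is the prior probability of a single-leaf tree. Above that threshold, the posterior follows a diverging prior mean and attributes the misfit to noise. The MTD posterior then concentrates in the lower half of the dose interval, whatever the truth. The same threshold applies to adaptive designs that keep sampling every cell of a fixed grid. We also show that a sufficiently large forest keeps escalation with overdose control (EWOC) in its starting cell for any enrollment. A fixed prior on $m$ prevents collapse and has exact rate $(\log n/n)^{1/3}$.

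## 1 Introduction

A phase I cancer trial must locate the MTD from a small number of sequentially treated patients. Lee (2026) models a continuous toxicity response with two versions of Bayesian additive regression trees (BART; Chipman et al., 2010). Isotonic BART (iBART) projects unconstrained posterior draws onto monotone curves. Monotone BART (Chipman et al., 2022) constrains each tree. The resulting MTD posterior drives EWOC (Babb et al., 1998). That study fits 200 trees to at most 45 patients, and its consistency theorem lets enrollment grow with the forest held fixed.

In this paper, we ask how many monotone trees $n$ patients can support. For unconstrained BART, leaves of size $m^{-1/2}$ stabilize the prior, which converges to a Gaussian process (Linero, 2017; Petrillo, 2024; McCartan and Huang, 2026). mBART inherits this scaling. However, the jumps of monotone trees all have the same sign, so the prior mean rises by order $\sqrt m$ across the dose interval. To fit a bounded curve, the likelihood must make most trees constant. We quantify the cost of doing so and find the point at which the posterior stops paying it.

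We first obtain matching upper and lower bounds on the contraction rate as a function of $m$ and $n$. We then locate a transition from consistency to divergence, including its leading constant. Finally, we derive the consequences for the MTD and for the EWOC protocol.

**Novelty.** Table 2 in Appendix A compares our results with earlier work. To our knowledge, they give the first exact contraction rate for mBART and the first analysis of its posterior with a growing forest. The closest $L_2$ results for tree and step-function posteriors in monotone regression lose a logarithmic factor (Chakraborty and Ghosal, 2021; Saha, 2023). We show that mBART removes this factor at one order of $m$, and that it cannot do so with a fixed $m$ or a fixed prior on $m$.

## 2 Bayesian dose finding with a growing forest

### 2.1 Problem setup

Rescale the dose interval to $(0,1)$ and divide it into $J\ge2$ equal, right-open cells. Cut $j$, located at $j/J$, separates cells $j$ and $j+1$. A curve is a vector $f=(f_1,\ldots,f_J)$ of cell values. Patient $i$ receives dose $X_i$ and has response
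$$Y_i=f_0(X_i)+e_i,\qquad e_i\overset{\rm iid}{\sim}\mathcal N(0,\sigma_0^2).$$
The truth belongs to the class $\mathcal M$ of nondecreasing curves with $\|f_0\|_\infty\le M$, for a fixed $M\ge1$. Write
$$\|f\|^2=J^{-1}\sum_jf_j^2,\qquad \|f\|_n^2=n^{-1}\sum_if(X_i)^2 .$$

**Definition 1 (Maximum tolerated dose; Lee, 2026).** Fix $\eta>0$ and $\gamma\in(1/2,1)$, and put $q_\gamma=\Phi^{-1}(\gamma)$. Cell $j$ is acceptable under $(f,\sigma)$ if $f_j+q_\gamma\sigma\le\eta$. The MTD $\xi$ is the right endpoint of the last acceptable cell, or zero if there is none. Its true value is $\xi_0$.

The variance is either *known*, with $\sigma=\sigma_0$, or *estimated* under the independent prior $\sigma^2\sim\nu\lambda/\chi^2_\nu$. We write $\Pi$ for the prior and $\Pi_n$ for the posterior. Positive constants $c,C$ may change between lines. They never depend on $n$, $m$ or $f_0$.

### 2.2 Monotone Bayesian trees

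Fix $a\in(0,1)$ and $b\ge0$. A node of depth $d$ that contains a cut splits with probability $a(1+d)^{-b}$, at a uniformly chosen available cut. Let $\rho(T)$ be the resulting law of the structure $T$, and let $K=K(T)$ count its leaves.

We use the continuous constrained-product prior of Lee (2026, Appendix C). The leaf values are $\tau z_1,\ldots,\tau z_K$, where $\tau=\tau_0/\sqrt m$ and
$$\pi(T,z)=Z^{-1}\rho(T)\prod_{l=1}^K\phi(z_l)\,\mathbf 1\{z_1\le\cdots\le z_K\},\qquad Z=\sum_T\frac{\rho(T)}{K(T)!}.$$
The curve is $f=b_0+h_1+\cdots+h_m$ with independent trees. The constants $\tau_0>0$ and $b_0$ are fixed, and $m=m_n\ge1$ may vary with $n$.

Given $T$, the leaves are sorted independent $\mathcal N(0,\tau^2)$ variables. Since $1-a\le Z\le1$, each two-leaf structure has probability at least $a(1-a)^2/\{2(J-1)\}$. Define
$$p=\frac{1-a}{Z},\qquad m_n^*=\frac{n\log n}{2\log(1/p)}. \tag{1}$$
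The single-leaf probability $p$ is bounded away from zero and one, uniformly in $J$. Lee's settings $(a,b,J)=(0.25,0.8,101)$ give $p\approx0.88$ and $m_n^*\approx4n\log n$.

**The prior drift.** The vector $\mu=\sqrt m\,\mathbb Eh_1$ does not depend on $m$. Reflection symmetry and the contribution of two-leaf trees give
$$\mathbb Ef=b_0+\sqrt m\,\mu,\qquad \mu_{J+1-j}=-\mu_j,\qquad \mu_{j+1}-\mu_j\ge c/J. \tag{2}$$
In particular, $\|\mu\|\ge c$.

### 2.3 Allocation

We consider three designs.

**Fine grid.** Here $J=n$, with one patient in each cell. This is the standard isotonic regression design.

**Persistent sampling.** Here $J$ is fixed and doses may depend on earlier responses. Almost surely, the proportion of patients in each cell has lower limit at least some fixed $\kappa>0$. This is the design assumed in Lee's consistency theorem.

**EWOC with Only Escalation.** Here $J$ is fixed, and cohorts of size $n_c$ start at dose $x_1$. Let $\xi_\alpha$ be the lower posterior $\alpha$-quantile of $\xi$ after a cohort treated at dose $x$. The next dose is
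$$\max\{x,\min(\widetilde x,x+\Delta_{\max})\},\qquad \widetilde x=\max(\delta_{\rm num},\xi_\alpha-\delta_{\rm num}),$$
where $\Delta_{\max}>0$ and $0<\delta_{\rm num}<x_1$. Any stopping rule may be added.

## 3 The posterior as the number of trees grows

**The exact rate.** We call $\varepsilon_n$ the *exact rate* if there are $0<c<C$ such that
$$\sup_{f_0\in\mathcal M}\mathbb E_{f_0}\Pi_n(\|f-f_0\|>C\varepsilon_n)\to0,\qquad \inf_{f_0\in\mathcal M}\mathbb E_{f_0}\Pi_n(\|f-f_0\|\le c\varepsilon_n)\to0 .$$

**Theorem 1 (Exact contraction rate).** *Consider the fine grid. Suppose either that the variance is known and $m\le n^{4/3}$, or that it is estimated and $\limsup m/m_n^*<1$. The exact rate of mBART is*
$$\varepsilon_{n,m}=\left\{\frac{\log(e+n^{4/9}/m)}{n}\right\}^{1/3}+\frac{m^{3/8}}{\sqrt n}.$$
*In particular, $\varepsilon_{n,m}\asymp n^{-1/3}$ if and only if $m\asymp n^{4/9}$.*

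A rough count explains the second term. Suppose $s$ trees share a total rise of one. There are about $(em/s)^s$ ways to select them, and each has a jump as small as $1/s$ with probability of order $\sqrt m/s$. The resulting weight $(Cm^{3/2}/s^2)^s$ peaks at $s\asymp m^{3/4}$. A steadily rising curve receives this extra weight, while a staircase does not. The posterior therefore rounds off steps of height about $(m^{3/4}/n)^{1/2}$. Appendices B–D give the proof.

**The collapse threshold.** An estimated variance gives the posterior a second option. Suppressing the drift costs a prior factor of about $p^m$. Keeping the drift and inflating $\sigma$ to order $\sqrt m$ costs a likelihood factor of about $m^{-n/2}$. These factors balance at $m_n^*$.

Below, a quantity *vanishes under the posterior* if its posterior probability of exceeding any fixed positive number tends to zero. Limits of posterior probabilities hold in probability, uniformly over $\mathcal M$, on the fine grid. They hold almost surely under persistent sampling.

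**Theorem 2 (Sharp threshold).** *Consider the fine grid or persistent sampling, with estimated variance.*

*(a) If $\limsup m/m_n^*<1$, then $\|f-f_0\|+|\sigma-\sigma_0|$ vanishes under the posterior.*

*(b) If $\liminf m/m_n^*>1$, then*
$$\left\|\frac f{\sqrt m}-\mu\right\|_\infty+\left|\frac\sigma{\sqrt m}-\|\mu\|_n\right|$$
*vanishes under the posterior.*

Appendix E gives the proof. On the fine grid, moving from $(1-\delta)m_n^*$ to $(1+\delta)m_n^*$ trees raises the worst-case error from order $n^{-1/8}(\log n)^{3/8}$ to order $(n\log n)^{1/2}$.

*Table 1. Worst-case posterior error on the fine grid with estimated variance, for fixed small $\delta>0$.*

| Number of trees | Order of $\lVert f-f_0\rVert$ |
|---|---|
| $1\le m\le n^{4/9-\delta}$ | $(\log n/n)^{1/3}$ |
| $m\asymp n^{4/9}$ | $n^{-1/3}$ |
| $n^{4/9}\le m\le(1-\delta)m_n^*$ | $m^{3/8}n^{-1/2}$ |
| $m\ge(1+\delta)m_n^*$ | $m^{1/2}$ |

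**The MTD posterior.** Above the threshold, both terms of $f_j+q_\gamma\sigma$ are on the scale $\sqrt m$. The clinical limit $\eta$ then becomes negligible.

**Corollary 3 (MTD consistency and collapse).** *In case (a) of Theorem 2, assume persistent sampling and $f_{0j}+q_\gamma\sigma_0\ne\eta$ for all $j$. Then $\Pi_n(\xi=\xi_0)\to1$.*

*In case (b), fix $\delta>0$. Under either design, with posterior probability tending to one, all cells with $\mu_j<-q_\gamma\|\mu\|_n-\delta$ are acceptable and all cells with $\mu_j>-q_\gamma\|\mu\|_n+\delta$ are unacceptable. In particular, $\Pi_n(\xi\le1/2)\to1$.*

*Proof.* The first two claims follow from Theorem 2 and Definition 1. By (2), every cell meeting $(1/2,1)$ has $\mu_j\ge0$, and eventually $\|\mu\|_n\ge c$. This gives the last claim. ∎

**The trial protocol.** Only Escalation does not sample every cell persistently. Under this protocol, a large fixed forest can obstruct learning indefinitely.

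**Theorem 4 (EWOC stays in the starting cell).** *Use EWOC with Only Escalation and estimated variance, starting below the top cell. Suppose some $q\in(0,q_\gamma)$ satisfies*
$$\Pr(\chi^2_{n+\nu}<q^2n)>\alpha\qquad(n=n_c,2n_c,\ldots). \tag{3}$$
*For every $\delta>0$ there is an $m_0$ with the following property. For all $m\ge m_0$, all $f_0\in\mathcal M$ and every planned enrollment, all patients are treated in the starting cell with probability at least $1-\delta$.*

Lee's values $\gamma=0.9$, $\alpha=0.05$ and $\nu=n_c=3$ satisfy (3) with $q^2=1.5$. The probability is about $0.39$ at $n=3$. For $n\ge6$ it exceeds $1/2$, because a chi-squared median lies below the mean. On that study's dose scale, a sufficiently large forest thus keeps every dose below $6.49$ with high probability, although the MTD is $50$. Appendix F gives the proof.

**Avoiding collapse.** Projection avoids the drift, and a prior on $m$ lets the data reject large forests. Appendix G proves both statements and extends Theorem 2 to several drugs.

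**Proposition 5 (iBART).** *Assume persistent sampling, estimated variance, and the margin condition of Corollary 3. For every sequence $m_n$, iBART satisfies $\Pi_n(\xi=\xi_0)\to1$ almost surely.*

**Proposition 6 (A prior on the number of trees).** *On the fine grid, give $m$ any prior on the positive integers that does not depend on $n$, keeping $\tau=\tau_0/\sqrt m$. With known or estimated variance, the exact rate of mBART is $(\log n/n)^{1/3}$.*

## 4 Discussion

In mBART, the number of trees acts as a smoothing parameter. Too few trees cost at most a factor $(\log n)^{1/3}$, whereas too many cost a power of $n$ and eventually destroy consistency. The two monotone constructions therefore differ in a way that fixed-forest asymptotics cannot detect. Experience that large forests are harmless for BART should not be carried over to mBART.

Our results concern the exact posterior under the continuous prior. They do not cover the finite leaf grid used in computation. They are also asymptotic, and do not show that 200 trees are too many for a particular 45-patient trial. Finite-sample calibration, the critical case $m/m_n^*\to1$, and exact rates with several predictors remain open.

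## Reproducibility statement

The paper reports no simulations or patient data. The appendices contain the proofs and state the external results where they are used.

## Guide to the supplementary material

| Section | Contents |
|---|---|
| A | Related methods |
| B–C | Upper and lower bounds on prior mass |
| D | Exact contraction rate |
| E | Collapse threshold |
| F | EWOC with a large forest |
| G | iBART, a prior on $m$, and drug combinations |

## A Related methods

**Large forests.** Petrillo (2024) computes the covariance of the unconstrained infinite-tree limit. McCartan and Huang (2026) prove weak convergence for symmetric trees and obtain rates for ridge regression on random tree features. Both concern centered trees. Chipman et al. (2022, Section 3.3 of the first preprint) note that ordered leaves have nonzero means, and calibrate the prior on the basis that these means offset in pairs. Equation (2) shows that the cancellation occurs between mirror-image doses and fails at a given off-center dose.

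**Monotone regression.** The minimax rate on the fine grid is $n^{-1/3}$; see Chatterjee et al. (2015). Table 2 lists the closest posterior results.

*Table 2. Posterior theory for a monotone truth with one predictor.*

| Work | Model | Result |
|---|---|---|
| Chakraborty and Ghosal (2021) | Projected step functions | Upper bounds $n^{-1/3}$ in $L_1$ and $(\log n/n)^{1/3}$ in $L_2$ |
| Saha (2023) | Unconstrained trees, fixed $m$, modified split prior | Upper bound $n^{-1/3}(\log n)^{1/2}$ |
| Kim and Mak (2026) | Monotone basis expansion | Upper bound $n^{-1/3}$ up to logarithms |
| Lee (2026) | iBART and mBART, fixed $m$ and $J$ | MTD consistency |
| This paper | mBART, varying $m$ | Exact $L_2$ rate and sharp consistency threshold |

**Proof techniques.** Summing posterior mass over shells follows Ghosal et al. (2000), and obtaining lower bounds from ratios of prior masses follows Castillo (2008). Heo and Jeong (2026) obtain a lower bound for unconstrained BART by controlling the leaf count, an idea also used in Lemma B.3. The bisection in Lemma C.3 is that of Birman and Solomyak (1967). The new ingredients are two-sided estimates of the monotone forest prior relative to $p^m$.

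## B Upper bounds on prior mass

For nonnegative weights $\omega_1,\ldots,\omega_{J-1}$, define the linear functional
$$W(f)=\sum_j\omega_j(f_{j+1}-f_j).$$
Put $A=a/(1-a)$. The results of this appendix hold for every $m\ge1$, with constants independent of $J$.

**Lemma B.1.** *Let $t>0$ and $u_j\ge0$. Suppose $\beta_j=u_j\min\{1,1/(t\omega_j)\}\le1$ for every cut, and let $\bar\beta$ be the average of the $\beta_j$. If $U$ is the product of the $u_j$ over all splits in the forest, then*
$$\mathbb E[Ue^{-tW(f)/\tau}]\le p^m e^{Am\bar\beta}.$$

*Proof.* Fix one structure $T$ and integrate $z_K,\ldots,z_2$ in that order, using
$$\int_y^\infty\phi(z)e^{-t\omega(z-y)}dz\le\min\{1,1/(t\omega)\}.$$
The remaining integral over $z_1$ equals one. Hence $T$ contributes at most $Z^{-1}\rho(T)\prod_{j\in T}\beta_j$, where the product is over its cuts. Discard every factor except that of the root cut, which is uniform under $\rho$. One tree then contributes at most $(1-a+a\bar\beta)/Z=p(1+A\bar\beta)$. Independence completes the proof. ∎

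**Lemma B.2 (Balls around staircases).** *Let $1\le k\le J/2$ and $j_l=\lfloor lJ/k\rfloor$. If $g$ is constant on each block of cells $(j_{l-1},j_l]$, then for all $r>0$,*
$$\Pi(\|f-g\|\le r)\le p^m\exp\{C\sqrt{kr}\,m^{3/4}+Cm(k-1)/J\}.$$
*In particular,*
$$\Pi(\|f\|\le r)\le p^m\exp(C\sqrt r\,m^{3/4}). \tag{4}$$

*Proof.* Set $\omega_j=w(j)$ for $0\le j\le J$, where
$$w(x)=\{(k/J)\operatorname{dist}(x,\{j_0,\ldots,j_k\})\}^{3/4}.$$
Every block has length at most $2J/k$. Consequently,
$$\sum_j(\omega_j-\omega_{j-1})^2\le\int_0^Jw'(x)^2dx\le\frac{9k^2}{4J},$$
$$\sum_{\omega_j>0}\frac1{\omega_j}\le2k(J/k)^{3/4}\sum_{i\le J/k}i^{-3/4}\le8J. \tag{5}$$
Since $\omega_0=\omega_J=0$, summation by parts and Cauchy–Schwarz give $|W(v)|\le\frac32k\|v\|$ for every $v$. Also $W(g)=0$, so $W(f)\le2kr$ on the ball.

Apply Lemma B.1 with $u_j=1$. By (5), $\bar\beta\le2(k-1)/J+16/t$. Markov's inequality bounds the mass of the ball by
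$$p^m\exp\{2tkr/\tau+16Am/t+2Am(k-1)/J\}.$$
Take $t=m^{1/4}/\sqrt{kr}$. ∎

On the fine grid, let $g^\circ_j=j/n$ denote the straight line.

**Lemma B.3 (Small balls around the line).** *There is a constant $C_\circ\ge1$ such that, if $J=n$, $k\le n/4$ is a positive integer, and*
$$u=\tfrac13\min\{k/\sqrt m,\ k^2/m^{3/2}\}\ge1,$$
*then $\Pi\{\|f-g^\circ\|\le1/(14k)\}\le p^m(C_\circ/u)^k$.*

*Proof.* Call cut $j$ central if $n/4\le j\le3n/4$. At least $n/2$ cells border central cuts. If the forest has fewer than $k$ central splits, these cells form at most $k$ runs on which $f$ is constant. A run of length $l$ contributes at least $(l^3-l)/(12n^3)$ to $\|f-g^\circ\|^2$. Convexity then gives
$$\|f-g^\circ\|^2\ge\frac1{12}\left(\frac1{8k^2}-\frac1{n^2}\right)\ge\frac1{192k^2}.$$
Thus every forest in the ball has at least $k$ central splits.

Use the one-block weights of Lemma B.2. On the ball, $\|f\|\le2$ and hence $W(f)\le3$. At central cuts, $\omega_j\ge1/3$. Take $t=k/\sqrt m$, with $u_j=u$ at central cuts and $u_j=1$ elsewhere. Because $u=(t/3)\min(1,k/m)$, all $\beta_j\le1$, and (5) gives $\bar\beta\le16u/t\le6k/m$. Lemma B.1 now bounds the mass by $u^{-k}e^{3k/\tau_0}p^me^{6Ak}$. ∎

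## C Lower bounds on prior mass

Throughout this appendix, $J\le n$, $m\le n^{4/3}$, $n$ is sufficiently large, and $m'=\lceil\sqrt m\rceil$. The first construction handles large jumps at a logarithmic cost per leaf. The second handles small jumps without that cost.

**Lemma C.1.** *Let $g$ be nondecreasing, bounded by a fixed constant, and have at most $k$ jumps. The sum of $m'$ specified trees is within $1/n$ of $g$ in supremum norm with probability at least $n^{-C(k+\sqrt m)}$. Consequently,*
$$\Pi(\|f-g\|_\infty\le2/n)\ge p^mn^{-C(k+\sqrt m)}. \tag{6}$$

*Proof.* Put $v=(g_J-g_1)/m'$ and write $g$ as the sum of the slices
$$g^{(l)}=g_1/m'+\min\{v,(g-g_1-(l-1)v)_+\},\qquad l=1,\ldots,m'.$$
Each slice is nondecreasing and bounded by $C\tau$. Together they have at most $k+1+2m'$ constant pieces.

A partition into $K$ pieces is obtained by splitting off the pieces from left to right. This structure has prior probability at least $(an^{-b-1})^{K-1}(1-a)^K/K!\ge n^{-CK}$. Independent $\mathcal N(0,\tau^2)$ variables fall within $n^{-2}$ of the $K$ required values with probability at least $(cn^{-2})^K$. Sorting preserves this accuracy because the required values are ordered. Multiplying over slices and using $m'\le n$ proves the first claim.

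For (6), apply that claim to $g-b_0$. Require any remaining trees to be single leaves whose sum is within $1/n$ of zero. This has probability at least $cp^m/n$. ∎

**Lemma C.2.** *Let $J=n$, $0<r\le1$, and $0\le s\le m/4$. Let $I_1,\ldots,I_s$ be disjoint nonempty intervals of cuts, listed from left to right. Suppose $r\le v_l\le\tau$ for $1\le l\le s$, and that $|v_0|+\sum_{l\ge1}v_l$ is bounded by a fixed constant. Let $H$ be the sum of at least $m/2$ specified trees of the forest. With probability at least*
$$cr\,p^m\prod_{l=1}^s\frac{c\,m^{3/2}r|I_l|}{n},$$
*there are $j_l\in I_l$ such that $\|H-v_0-\sum_{l\ge1}v_l\mathbf 1\{\cdot>j_l\}\|_\infty\le2r$.*

*Proof.* Choose an ordered list of $s$ distinct trees among those specified. Require the $l$th to have exactly one split, at some $j_l\in I_l$, and the others to be single leaves. There are at least $(m/4)^s$ such lists. The corresponding events are disjoint, and each has probability at least $p^m\prod_l(c|I_l|/n)$.

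The midpoint and gap of two independent, identically distributed Gaussian variables are independent. Given the structures, therefore,
$$H=G+\sum_l\Delta_l(\mathbf 1\{\cdot>j_l\}-1/2).$$
Here the $\Delta_l$ are independent $|\mathcal N(0,2\tau^2)|$ variables, and $G$ is an independent centered Gaussian variable with variance in $[\tau_0^2/4,\tau_0^2]$.

Require successively that $\sum_{i=1}^l(\Delta_i-v_i)\in[0,r]$. Given the earlier requirements, this confines $\Delta_l$ to an interval of length $r$ inside $[0,2\tau]$. Each step thus has probability at least $cr\sqrt m$. Finally, require $|G-\frac12\sum_l\Delta_l-v_0|\le r$, which has conditional probability at least $cr$. These requirements imply the stated approximation. ∎

Write
$$L=\log(e+n^{4/9}/m),\qquad r_n=(L/n)^{1/3},$$
so that $nr_n^2=L/r_n$.

**Lemma C.3.** *Let $J=n$.*

*(a) For every $f_0\in\mathcal M$, $\ \Pi(\|f-f_0\|\le Cr_n)\ge p^m\exp(-Cn\varepsilon_{n,m}^2)$.*

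*(b) There is $c_1>0$ such that, for all sufficiently large $m$, $\ \Pi(\|f-g^\circ\|\le Cm^{-3/4})\ge p^m\exp(c_1m^{3/4})$.*

*Proof of (a).* Put $r=r_n$ and $g=r\lfloor f_0/r\rfloor$. The total rise of $g$ is at most $V=2M+1$, and $g$ has at most $V/r$ jumps. Considering $m\le\sqrt n$ and $m>\sqrt n$ separately shows that
$$\sqrt m\log n\le C(n^{1/3}+m^{3/4})\le Cn\varepsilon_{n,m}^2. \tag{7}$$
If $m\le n^{2/5}$, then $L\ge c\log n$, and the claim follows from (6) and (7). Assume from now on that $m>n^{2/5}$.

For an interval $I$ of cuts, let $v(I)$ be the rise of $g$ across those cuts. Start with all $n-1$ cuts. Bisect an interval as evenly as possible whenever
$$(|I|-1)v(I)^2>nr^3.$$
Keep the terminal intervals with $v(I)>0$. Each has $v(I)\ge r$, so at most $V/r$ are kept.

For any choices $j_I\in I$, the curve $g_1+\sum_Iv(I)\mathbf 1\{\cdot>j_I\}$ can differ from $g$ only on the $|I|-1$ cells inside each kept interval. There it differs by at most $v(I)$. Its squared distance from $g$ is therefore at most $(V/r)r^3=Vr^2$.

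An interval at bisection depth $d$ satisfies $|I|-1<n2^{-d}$ and $|I|\ge n2^{-d}/4$. If it is bisected, then $v(I)>r(r2^d)^{1/2}$. Hence at most $(V/r)(r2^d)^{-1/2}$ intervals are bisected at depth $d$. Writing $d(I)$ for the depth of a kept interval, we obtain
$$\sum_I\log_+(r2^{d(I)})\le\frac{2V}r\sum_{d\ge0}(r2^d)^{-1/2}\log_+(r2^{d+1})\le\frac Cr. \tag{8}$$

Call a kept interval heavy if $v(I)>\tau$, and light otherwise. There are at most $C\sqrt m$ heavy intervals. Fix a cut $j_I$ in each, and use Lemma C.1 with $m'$ trees to approximate
$$g_1-b_0+\sum_{I\text{ heavy}}v(I)\mathbf 1\{\cdot>j_I\}.$$
This has probability at least $n^{-C\sqrt m}$.

Use the other trees for the light intervals. Lemma C.2 applies with $v_0=0$, because $V/r\le m/4$ and $m-m'\ge m/2$. Its factors satisfy
$$\frac{m^{3/2}r|I|}{n}\ge\frac{m^{3/2}r^2}{4r2^{d(I)}},\qquad m^{3/2}r^2\ge(m/n^{4/9})^{3/2}\ge e^{-3L/2}.$$
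By (8), the light part has probability at least $cr\,p^me^{-CL/r}$. The two events are independent and together imply $\|f-f_0\|\le Cr$. Equation (7) completes the proof.

*Proof of (b).* Let $s=\lfloor\delta m^{3/4}\rfloor$ for a small fixed $\delta$, so that $s\le\delta n$. Let $I_l$ consist of the integers in $((l-1)(n-1)/s,\ l(n-1)/s]$. Then $|I_l|\ge n/(4s)$. For any $j_l\in I_l$, the curve $s^{-1}\sum_l\mathbf 1\{\cdot>j_l\}$ is within $2/s$ of $g^\circ$.

For large $m$, Lemma C.2 applies with $r=v_l=1/s$ and $v_0=-b_0$. It gives
$$\Pi(\|f-g^\circ\|\le4/s)\ge(c/s)\,p^m(cm^{3/2}/s^2)^s.$$
Choose $\delta$ so that $c/\delta^2\ge e^2$. The right side is then at least $p^me^s$ for large $m$. ∎

## D The exact contraction rate

### D.1 Likelihood

Let $S(f)=\sum_i\{Y_i-f(X_i)\}^2$, and let $\widehat f$ minimize $S$ over nondecreasing curves. Projection onto a convex set gives
$$Q(f):=S(f)-S(\widehat f)\ge n\|f-\widehat f\|_n^2.$$
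Allocation factors cancel from the posterior. Thus $d\Pi_n(f)\propto\ell(f)\,d\Pi(f)$, where
$$\ell=e^{-Q/(2\sigma_0^2)}\quad\text{or}\quad \ell=(1+Q/A_n)^{-(n+\nu)/2},\qquad A_n=\nu\lambda+S(\widehat f),$$
for known and estimated variance, respectively. In the second case,
$$\sigma^2\mid f,\text{data}\ \sim\ \{\nu\lambda+S(f)\}/\chi^2_{n+\nu}. \tag{9}$$

Call a sequence of data sets *regular* if $\|\widehat f-f_0\|_n\to0$, $A_n/n\to\sigma_0^2$, and eventually $\|\cdot\|\le C\|\cdot\|_n$. Along such a sequence, eventually $e^{-CQ}\le\ell\le1$. In particular, for any set $B$,
$$\Pi_n(B)\le\Pi(B)\Big/\int\ell\,d\Pi. \tag{10}$$

**Lemma D.1.** *On the fine grid, take any prior on nondecreasing curves and any deterministic $\zeta\ge n^{-1/3}$. On events whose probability tends to one uniformly over $\mathcal M$, the data are regular, $\|\widehat f-f_0\|\le Cn^{-1/3}$, and*
$$\int\ell\,d\Pi\ge\Pi(\|f-f_0\|\le\zeta)\,e^{-C_0n\zeta^2}.$$
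*The constant $C_0$ depends neither on $\zeta$ nor on the prior for $f$.*

*Proof.* Meyer and Woodroofe (2000) show that the number $d_n$ of distinct values of $\widehat f$ satisfies
$$\mathbb E\sum_ie_i(\widehat f_i-f_{0i})=\sigma_0^2\,\mathbb Ed_n,\qquad \sup_{f_0\in\mathcal M}\mathbb Ed_n\le Cn^{1/3}.$$
Since $Q(f_0)\le2\sum_ie_i(\widehat f_i-f_{0i})$, we have $\mathbb EQ(f_0)\le Cn^{1/3}$.

As a function of the error vector, $Q(f_0)$ has gradient $2(\widehat f-f_0)$. Its squared Euclidean length is at most $4Q(f_0)$. The Gaussian Poincaré inequality gives $\operatorname{Var}Q(f_0)\le Cn^{1/3}$. Hence $Q(f_0)\le Cn^{1/3}$ with probability tending to one. Together with $S(\widehat f)=\sum_ie_i^2-Q(f_0)$, this proves the first two claims.

We may assume that the ball has positive prior mass. Let $\bar f$ be the prior mean conditional on it. The conditional prior mean of $Q$ is at most
$$Q(f_0)+n\zeta^2-2\sum_ie_i(\bar f_i-f_{0i}).$$
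The last term is centered Gaussian with variance at most $4\sigma_0^2n\zeta^2$. It is therefore at most $n\zeta^2$ with probability tending to one. Apply Jensen's inequality to $\ell\ge e^{-CQ}$. ∎

**Lemma D.2 (Localization).** *Consider regular data with $\int\ell\,d\Pi\ge p^me^{-n\zeta^2}$, where $n\zeta^2\ge m^{3/4}$ and $n\zeta^2\to\infty$. For known variance, assume $\zeta=O(1)$. For estimated variance, assume $\zeta\to0$ and $\limsup m/m_n^*<1$. Then $\Pi_n(\|f-\widehat f\|_n>D\zeta)\to0$ for a sufficiently large constant $D$.*

*Proof.* If $\|f-\widehat f\|_n>R$, then $\ell(f)\le e^{-\Psi(R)}$, where
$$\Psi(R)=\frac{nR^2}{2\sigma_0^2}\quad\text{or}\quad\Psi(R)=\frac n2\log\left(1+\frac{R^2}{2\sigma_0^2}\right)$$
in the two cases. For $R=2^iD\zeta$ with $i\ge0$, (4) bounds the posterior mass of the shell $R<\|f-\widehat f\|_n\le2R$ by
$$\exp\{n\zeta^2+C\sqrt{1+R}\,m^{3/4}-\Psi(R)\}. \tag{11}$$
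The positive terms sum to at most $Cn\zeta^2(1+R)\le CnR^2/D$. With known variance, $\Psi(R)\ge cnR^2$ on every shell, so the bounds sum to $o(1)$ when $D$ is large. With estimated variance, the same argument handles the shells with $R\le1$.

It remains to treat $R>1$ with estimated variance. Put $R_n=\sqrt n/\log^2n$. Since $m=O(n\log n)$, the positive terms in (11) are $o(n)$ uniformly for $R\le R_n$. Meanwhile $\Psi(R)\ge cn$. The $O(\log n)$ shells with $1<R\le R_n$ are therefore negligible.

Finally, bound the prior mass of $\{\|f-\widehat f\|_n>R_n\}$ by one. Its posterior mass is at most
$$\exp\{m\log(1/p)+o(n)-(1-o(1))\tfrac n2\log n\},$$
which tends to zero by (1). ∎

### D.2 Proof of Theorem 1

In both variance cases, $m\le n^{4/3}$ eventually. We work on the events of Lemma D.1.

**Upper bound.** Lemmas C.3(a) and D.1 give
$$\int\ell\,d\Pi\ge p^m\exp(-Cn\varepsilon_{n,m}^2). \tag{12}$$
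Apply Lemma D.2 with $\zeta=C\varepsilon_{n,m}$, and use $\|\widehat f-f_0\|\le Cn^{-1/3}$.

**Lower bound for $m\ge C_1n^{4/9}$.** The constants $C_1,C_2\ge1$ are chosen below. Put $k=\lceil C_2\sqrt n\,m^{-3/8}\rceil$. Let $f_0$ equal $l/k$ on the $l$th block of Lemma B.2, so that $\|f_0-g^\circ\|\le1/k$.

Set $\zeta=1/k+Cm^{-3/4}+n^{-1/3}$. The ball of radius $\zeta$ around $f_0$ contains the ball of Lemma C.3(b), and
$$n\zeta^2\le C(C_2^{-2}+C_1^{-9/4}+C_1^{-3/4})\,m^{3/4}.$$
For large $C_1$ and $C_2$, Lemma D.1 therefore gives
$$\int\ell\,d\Pi\ge p^m\exp(c_1m^{3/4}/2).$$
Since $k=O(n^{1/3})$ and $m^{1/4}\le n^{1/3}$, we have $mk/n=o(m^{3/4})$. Lemma B.2 and (10) now yield
$$\Pi_n(\|f-f_0\|\le\delta/k)\le\exp\{(C\sqrt\delta-c_1/2+o(1))m^{3/4}\}.$$
This tends to zero for small fixed $\delta$. In the present range, $1/k\asymp\varepsilon_{n,m}$.

**Lower bound for $m<C_1n^{4/9}$.** Here $\varepsilon_{n,m}\asymp r_n$. Take $f_0=g^\circ$ and $k=\lceil D/r_n\rceil$ for a large constant $D$. We have
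$$e^{L/5}\le Cn^{4/45},\qquad k/\sqrt m\ge cn^{1/9}/\log n.$$
Also $n^{4/9}/m\ge ce^L$, which gives
$$k^2/m^{3/2}\ge cD^2L^{-2/3}e^{3L/2}\ge cD^2e^{L/5}.$$
For large $D$ and $n$, Lemma B.3 thus applies with $u\ge C_\circ e^{L/5}$. By (10) and (12),
$$\Pi_n\{\|f-f_0\|\le1/(14k)\}\le\exp\{(C-D/5)L/r_n\}.$$
Here $C$ does not depend on $D$, so the bound tends to zero when $D$ is large. ∎

## E The collapse threshold

**Prior concentration.** For every $\delta>0$,
$$\Pi(\|f/\sqrt m-\mu\|_\infty>\delta)\le C_\delta e^{-c_\delta m}, \tag{13}$$
uniformly in $J$. To prove this, note that
$$\mathbb E\exp\{\|h_1\|_\infty^2/(4\tau^2)\}\le\sqrt2\,\mathbb EK\le\sqrt2/Z.$$
Hence $\|\mu\|_\infty\le C$, and each $(f_j-b_0)/\sqrt m$ is an average of $m$ independent, uniformly sub-Gaussian variables with mean $\mu_j$. Divide the cells into at most $1+C/\delta$ runs on which $\mu$ varies by at most $\delta/3$. Apply Chernoff's inequality at the endpoints of the runs, and use monotonicity between them.

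**Regularity.** Lemma D.1 covers the fine grid. Under persistent sampling, the martingale strong law shows that the vector $\bar Y$ of cell means converges to $f_0$ almost surely. Also $n^{-1}\sum_ie_i^2\to\sigma_0^2$, and
$$S(f)=S(\bar Y)+n\|f-\bar Y\|_n^2. \tag{14}$$
Since $\|\widehat f-\bar Y\|_n\le\|f_0-\bar Y\|_n$, the data are almost surely regular.

**Proof of Theorem 2(a).** On the fine grid, Theorem 1 gives the claim for $f$. Under persistent sampling, (14) shows that $Q=o(n)$ uniformly on $\{\|f-f_0\|_\infty\le2/n\}$. By (6),
$$\int\ell\,d\Pi\ge p^m\exp\{-C\sqrt m\log n-o(n)\}=p^me^{-o(n)}.$$
Since $m^{3/4}=o(n)$, Lemma D.2 applies with some $\zeta\to0$.

In both designs, $|\sqrt{S(f)/n}-\sqrt{S(\widehat f)/n}|\le\|f-\widehat f\|_n$. Equation (9) then gives the claim for $\sigma$. ∎

**Proof of Theorem 2(b).** Here $n=o(m)$. The function $x/\log x$ is eventually increasing, and $\log m_n^*\sim\log n$. Hence there is $c_2>0$ such that eventually
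$$\tfrac12(n+\nu)\log m\le m\log(1/p)-c_2m. \tag{15}$$

By (13), the set $\{\|f\|_\infty\le C\sqrt m\}$ has prior mass at least $1/2$. On this set $Q\le Cnm$, so
$$\int\ell\,d\Pi\ge m^{-(n+\nu)/2}e^{-Cn}. \tag{16}$$
Combining (4), (10), (15) and (16) gives
$$\Pi_n(\|f\|_n\le t\sqrt m)\le\exp(-c_2m+C\sqrt t\,m+Cn).$$
Fix $t>0$ small enough that this tends to zero.

On the complementary set, eventually $Q\ge nt^2m/4$, and thus $\ell\le m^{-(n+\nu)/2}e^{C_tn}$. By (16), the posterior density with respect to the prior is at most $e^{C_tn}$ there. Equation (13) now gives
$$\Pi_n(\|f/\sqrt m-\mu\|_\infty>\delta)\le o(1)+C_\delta e^{C_tn-c_\delta m}\to0 .$$
Finally, $\sqrt{S(f)/(nm)}=\|f/\sqrt m\|_n+O(m^{-1/2})$ uniformly in $f$. Equation (9) proves the claim for $\sigma$. ∎

## F EWOC with a large forest

**Proof of Theorem 4.** Let $j<J$ be the starting cell. By the strong law, there is $B>0$ such that
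$$\inf_{n\ge1}\Big(-M+n^{-1}\sum_{i\le n}e_i\Big)\ge-B$$
with probability at least $1-\delta$. Work on this event, and suppose that all $n$ patients so far were treated in cell $j$. Their mean response is then at least $-B$.

We show that cell $j+1$ is unacceptable with posterior probability greater than $\alpha$. This implies $\xi_\alpha\le j/J$. The inward adjustment and Only Escalation then keep the next cohort in cell $j$, and induction proves the theorem.

Condition on $u=f_j$. The likelihood depends on $f$ only through $u$, so $f_{j+1}$ retains its conditional prior law. Choose $R>B$ with $q_\gamma(R-B)/(R+\eta)\ge q$. There are three cases.

*Case $u>\eta$.* Cell $j+1$ is unacceptable by monotonicity.

*Case $u<-R$.* Here $S(f)\ge n(|u|-B)^2$. If the chi-squared variable in (9) is below $q^2n$, then
$$q_\gamma\sigma>(q_\gamma/q)(|u|-B)\ge|u|+\eta.$$
Cells $j$ and $j+1$ are then unacceptable. By (3), this has conditional probability greater than $\alpha$.

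*Case $-R\le u\le\eta$.* It suffices to prove that $\Pi(f_{j+1}\le\eta\mid f_j=u)\to0$ as $m\to\infty$, uniformly on this interval. Let $\tau U_l$ be the value of tree $l$ on cell $j$, and $\tau D_l\ge0$ its jump at cut $j$. The law of $(U_l,D_l)$ does not depend on $m$, and $\Pr(D_l>0)>0$. The density of $U_l$ lies between $p\phi$ and $J\phi$.

We can therefore tilt each tree's law by a factor proportional to $e^{tU_l}$, with $t$ chosen so that $U_l$ has mean zero. The total tilt is a function of $f_j$, so conditional laws given $f_j$ are unchanged.

Under the tilt, $U_l$ has a bounded density and finite variance. For such variables, the density of $m^{-1/2}\sum_lU_l$ converges uniformly to a normal density (Petrov, 1975, Chapter VII). The tilted density of $f_j$ is thus at least $c$ on $[-R,\eta]$ for large $m$.

If $f_j\ge-R$ and $f_{j+1}\le\eta$, then $\sum_{l\ge2}D_l\le(R+\eta)/\tau$. Given trees $2,\ldots,m$, the density of $f_j$ is at most $C\sqrt m$. Writing $\widetilde{\mathbb E}$ for tilted expectation, Markov's inequality yields
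$$\Pi(f_{j+1}\le\eta\mid f_j=u)\le C\sqrt m\,e^{(R+\eta)\sqrt m/\tau_0}\big(\widetilde{\mathbb E}e^{-D_1}\big)^{m-1}\to0 .$$
This bound does not involve $n$, so a single $m_0$ serves for all cohorts. ∎

## G Other constructions

**Proof of Proposition 5.** The proof in Lee (2026, Appendix F) establishes that, almost surely,
$$\Pi_n(\xi\ne\xi_0)\le\Pi(B)^{-1}e^{-c_0n}$$
for all sufficiently large $n$. Here $B$ is an open ball around $(f_0,\sigma_0^2)$. Neither $B$, nor $c_0>0$, nor the starting index depends on the prior. It therefore suffices to bound $\Pi(B)$ below uniformly in $m$.

An unconstrained tree isolates all cells with positive probability. The forest prior consequently has full support for every $m$. Its mean is $b_0$, and its covariance matrix is nonsingular and independent of $m$. The central limit theorem and the portmanteau theorem give $\liminf_m\Pi(B)>0$. Hence $\inf_m\Pi(B)>0$. ∎

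**Proof of Proposition 6.** Put $r=(\log n/n)^{1/3}$ and fix a value of $m$ with positive prior probability. Lemmas C.3(a) and D.1 give $\int\ell\,d\Pi\ge e^{-Cnr^2}$ for the mixture prior. On $\{\|f-\widehat f\|>Dr\}$, we have $\ell\le e^{-cD^2nr^2}$. Taking $D$ large proves the upper bound.

For the lower bound, take $f_0=g^\circ$, $k=\lceil D/r\rceil$, and $B=\{\|f-f_0\|\le1/(14k)\}$. If $m\le n^{2/5}$, Lemma B.3 applies with $3u\ge n^{1/15}/\log n$. For large $n$, it gives
$$\Pi(B\mid m)\le n^{-k/20}\le e^{-Dnr^2/20}.$$
If $m>n^{2/5}$, then (4) gives $\Pi(B\mid m)\le p^me^{Cm^{3/4}}\le e^{-cn^{2/5}}$. Since $nr^2=o(n^{2/5})$, averaging over $m$ and applying (10) shows that $\Pi_n(B)\to0$ for large $D$. ∎

**Drug combinations.** Theorem 2 also holds under persistent sampling on a fixed product grid with $J\ge2$ cells in any dimension. Choose split axes uniformly among those available, and constrain the leaves so that each tree is coordinatewise nondecreasing. The truth is coordinatewise nondecreasing, $p$ is again the single-leaf probability, and $\mu=\sqrt m\,\mathbb Eh_1$.

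Lemma D.2 and Appendix E use the prior only through (4), (6) and (13), which we now verify.

For (4), let $W(f)$ be the value at the top corner minus the value at the bottom corner. Every tree with a split places these corners in different leaves. Integrating the top leaf gives $\mathbb Ee^{-tW(h_1)/\tau}\le p+C/t$. Since $W(f)\le2\sqrt J\|f\|$, the Markov argument of Lemma B.2 applies.

For (6), let $m'$ trees each isolate all cells. Let $\mathcal C$ be the monotone cone, which has nonempty interior. Each such tree lies in
$$(f_0-b_0)/m'+\big(\mathcal C\cap[-n^{-2},n^{-2}]^J\big)$$
with probability at least $cn^{-2J}$. Treat the remaining trees as in Lemma C.1.

Finally, (13) follows from Chernoff's inequality and a union bound over the $J$ cells.
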